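# The inverse shortest paths problem with upper bounds: NP-completeness without gadgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burton, Pulleyblank and Toint proved that the decision version of the least squares inverse shortest paths problem in a directed graph is NP-complete when shortest path costs are bounded from above. We give a shorter proof, by a transformation from the directed Hamiltonian circuit problem that leaves the graph unchanged, sets every *a priori* weight to one and every bound to zero. The proof of membership in NP includes a bound on the size of the certificate.

**Keywords:** inverse problems, shortest paths, NP-completeness, Hamiltonian circuits.

## 1 Introduction

In traffic modelling and seismic tomography, travel times between distant points are often easier to observe than the weights of individual arcs. One is then led to correct an *a priori* estimate of the weights, as little as possible, until it agrees with the observations. When the shortest paths themselves are observed, the least squares correction is a convex quadratic program, studied by Burton and Toint [2]. When only upper bounds on their costs are known, convexity is lost, and Burton, Pulleyblank and Toint [1] showed that the associated decision problem is NP-complete. Their proof encodes 3-SAT in a chain of variable gadgets to which clause gadgets are attached.

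Several related problems have since been proved hard. Zhang and Lin [9] treat the shortening of edges at least cost, and Zhang, Zhang and Qi [8] measure the correction by the Hamming distance. Zhang, Yang and Cai [10] obtain logarithmic inapproximability for a single origin, under the $\ell_1$ and weighted $\ell_2$ norms. Cui and Hochbaum [3] study the case where the distances are prescribed exactly.

This note shows that the theorem of [1] needs no gadget at all. We combine two known ideas. The first, from [1], is that a zero bound forces a path of zero weight arcs. The second is that a strongly connected graph with as many arcs as nodes is a circuit. This fact underlies the classical hardness proofs for weighted strong connectivity augmentation [4] and the minimum equivalent digraph [5, Section 3.2.1]. We do not know of an earlier proof that puts the two together. The papers [3, 8, 9, 10] are, however, quoted only for their results, and our detailed comparison is with [1].

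Section 2 states the problem. Section 3 proves the theorem and compares the proof with the original one. Section 4 concludes.

## 2 The problem

Let $(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes and $m$ arcs. For nonnegative arc weights $w=(w_a)_{a\in\mathcal A}$, let $\mathrm{cost}_w(o,d)$ be the least total weight of a path from $o$ to $d$, or $+\infty$ if there is no such path. Given *a priori* weights $\bar w\ge 0$ and triples $(o_q,d_q,u_q)$, each made of an origin, a destination and a bound, the problem of [1] is

$$\min_{w\in\mathbf R^m}\ f(w)=\frac12\sum_{a\in\mathcal A}(w_a-\bar w_a)^2 \tag{1}$$

subject to

$$w\ge 0,\qquad \mathrm{cost}_w(o_q,d_q)\le u_q\quad(q=1,\dots,r). \tag{2}$$

Constraints with $u_q=+\infty$ are void and may be deleted. The remaining data are rational numbers written in binary. As in [1], ISP denotes the decision problem: given also a rational $k$, does some $w$ satisfy (2) and $f(w)\le k$? We call such a $w$ a *witness*.

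## 3 The complexity of the problem

### 3.1 The Hamiltonian circuit problem as a special case of ISP

A *Hamiltonian circuit* is a directed circuit that visits each node exactly once. The only hardness result that our proof uses is Karp's [6]: deciding whether a directed graph has a Hamiltonian circuit is NP-complete.

**Theorem 1** *ISP is NP-complete. It remains so when all* a priori *weights equal $1$ and all upper bounds equal $0$.*

**Proof.** We first check membership in NP, and then give the transformation.

*1. ISP is in NP.* Rational weights can be tested in polynomial time, by evaluating $f$ and computing $r$ shortest paths. It therefore suffices to turn any witness into a rational one of polynomial size. We use the standard argument for quadratic programs (compare [7]).

Given a witness, fix for each $q$ a simple path $p_q$ from $o_q$ to $d_q$ that is shortest for it. The polyhedron

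$$Q=\Big\{w\ :\ w\ge 0,\ \ \sum_{a\in p_q}w_a\le u_q\ \ (q=1,\dots,r)\Big\}$$

contains this witness, and all its points satisfy (2). Hence the point $w^*$ of $Q$ nearest to $\bar w$ is also a witness. Among the inequalities tight at $w^*$, choose a maximal set with linearly independent left-hand sides, and write it as equations $Bw=b$. Solutions of $Bw=b$ keep all the tight inequalities tight, so those close enough to $w^*$ lie in $Q$. Thus $w^*$ minimises the convex function $f$ on this affine space locally, and hence globally. It is therefore the orthogonal projection

$$w^*=\bar w+B^T(BB^T)^{-1}(b-B\bar w),$$

with $w^*=\bar w$ if $B$ is empty. Here $B$ is a $0$–$1$ matrix with at most $m$ rows, and each entry of $b$ is $0$ or some $u_q$. By Cramer's rule, $w^*$ is rational and of polynomial size.

*2. ISP is NP-hard.* Take a directed graph with nodes $1,\dots,n$, where $n\ge2$. Give every arc the *a priori* weight $1$, set $k=n/2$, and impose

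$$\mathrm{cost}_w(1,2)\le0,\quad \mathrm{cost}_w(2,3)\le0,\quad\dots,\quad \mathrm{cost}_w(n,1)\le0. \tag{3}$$

This instance is written down in polynomial time.¹ For $w\ge0$, let $Z$ be the set of arcs of weight zero. A path has cost zero exactly when all its arcs are in $Z$, so (3) says precisely that $(\mathcal N,Z)$ is strongly connected.

If the graph has a Hamiltonian circuit, put weight $0$ on its $n$ arcs and weight $1$ elsewhere. Then (3) holds and $f(w)=n/2$.

Conversely, let $w$ be a witness. Each arc of $Z$ contributes $1/2$ to $f(w)$, so $|Z|\le n$. By strong connectivity, each of the $n$ nodes has an outgoing arc in $Z$, and hence exactly one. Following these arcs, we find a circuit. No arc of $Z$ leaves this circuit, so by strong connectivity it contains every node. □

¹ One may prefer to admit only instances in which each destination is reachable from its origin. In that case, first replace any input graph that is not strongly connected by $1\rightleftarrows2\rightleftarrows3$. Neither graph has a Hamiltonian circuit.

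### 3.2 Comparison with the transformation from 3-SAT

For a formula with $l$ variables and $p$ clauses, the proof in [1] builds a six-arc gadget for each variable and chains these gadgets together. It then attaches two nodes and six arcs for each clause. It uses two values of the *a priori* weights and two kinds of constraints, one to select a truth assignment and one to test the clauses. Step 2 above creates no node and no arc. It uses one weight and one kind of constraint, and its verification is a single count.

One may ask whether the gadgets of [1] are really needed and have only been moved into Karp's theorem. They are not needed, since the same count applies directly to 3-SAT. The argument below is an independent alternative to Step 2 for the NP-hardness of ISP. It also retains a feature of the instances in [1], namely that the graph is acyclic. Its network is the folklore one that expresses set covering as a directed Steiner tree problem.

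**Theorem 2** *ISP remains NP-complete on acyclic graphs with a single origin,* a priori *weights in $\{0,1\}$ and all upper bounds equal to $0$.*

**Proof.** Membership in NP was shown above. We transform 3-SAT, the NP-complete problem of deciding whether a set of three-literal clauses is satisfiable [5]. Given clauses over $x_1,\dots,x_l$, append the $l$ clauses $\{x_i,\bar x_i\}$, which every assignment satisfies. Take an origin $s$ and one node for each literal and each clause. Join $s$ to each literal by an arc of *a priori* weight $1$, and each literal to the clauses containing it by arcs of *a priori* weight $0$. Require $\mathrm{cost}_w(s,c)\le0$ for every clause $c$, and set $k=l/2$. This takes polynomial time.

A satisfying assignment gives a witness, by lowering to zero the weights of the $l$ arcs from $s$ to the true literals. Conversely, given a witness, let $T$ be the set of literals whose arc from $s$ has weight zero. Then $|T|\le l$ and $T$ meets every clause. In particular $T$ meets the $l$ disjoint pairs $\{x_i,\bar x_i\}$, so it contains exactly one literal of each. Making the literals of $T$ true satisfies the formula. □

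## 4 Conclusions

With unit *a priori* weights and zero bounds, problem (1)–(2) asks for the fewest arcs that connect each origin to its destination. The Hamiltonian circuit problem is a special case of this question, which explains the theorem of [1].

Step 2 uses very little about the objective. With $k=n$, it also proves NP-hardness when $f(w)$ is replaced by $\sum_a|w_a-\bar w_a|^t$ for any fixed finite $t>0$, or by the number of modified arcs. Since costs are nonnegative, it applies equally when the constraints (3) are equalities.
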